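# Efficiency without Bias in Three-way Gravity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how precisely the three-way gravity model can be estimated when only its conditional mean is specified. The number of periods is fixed, regressors and fixed effects are bounded, and outcomes are independent across country pairs, with nondegenerate variances and slightly more than two moments. Dependence within a pair is otherwise unrestricted. We derive a variance bound that applies to all regular estimators. We then construct an estimator that has no asymptotic bias, has consistent standard errors, and is asymptotically at least as precise as bias-corrected Poisson Pseudo-Maximum Likelihood ("PPML") in every such design. It attains the bound whenever the pair effects and error variances can be approximated by functions of observed variables and unobserved country characteristics. This includes exchangeable designs, with no smoothness conditions. The variance of PPML can exceed the bound by an arbitrarily large factor. The estimator takes its weights from a convex program and does not estimate any fixed effect.

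## 1 Introduction

The effects of trade agreements are now usually measured with a gravity model that has exporter-time, importer-time and pair fixed effects, estimated by PPML. Weidner and Zylkin (2021), henceforth WZ, supplied the theory for this practice. With $T$ periods held fixed and the number of countries $N$ growing, they show that PPML is consistent but has a bias of the same order as its standard error. They also show that it is the only member of the usual pseudo-maximum likelihood ("PML") family that is consistent without assumptions on the variance.

This last finding leaves researchers in an awkward position. PPML is well suited to data whose variance is proportional to the mean. If errors are instead roughly proportional to trade, it wastes much of the information in small flows. Yet reweighting by fitted values, as Gamma PML does, generally destroys consistency. It is therefore natural to ask whether imprecision is the price of robustness, and what the best robust estimator is.

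We answer both questions for fixed $T$. Under Assumption A below (independence across country pairs, bounded regressors and effects, $2+\nu$ moments, and two nondegeneracy conditions), we find the following:

1. **An efficiency bound.** No regular estimator improves on an infeasible generalized least squares ("GLS") variance. The same bound holds for arbitrary estimators in the local minimax sense.
2. **An estimator that dominates PPML.** Our estimator is asymptotically normal and correctly centered, and its standard errors are consistent. Its asymptotic variance never exceeds that of bias-corrected PPML.
3. **Attainment of the bound.** The estimator is efficient whenever pair effects and error variances are *learnable*, meaning approximable by functions of observed pair variables and latent country characteristics. This covers exchangeable designs, once the idiosyncratic part of the pair effect is treated as part of the error.
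4. **The price of robustness.** In a log-homoskedastic example, PPML pays for all of the dispersion in pair effects, whereas our estimator pays only for the idiosyncratic part. No regular estimator can avoid that remaining cost.

The difficulty is that the ideal weights depend on about $N^2$ pair effects and covariance matrices, none of which can be estimated consistently from the pair's own data. We start from products of four trade flows in which all fixed effects cancel. Differencing of this kind might be expected to discard information. We show that it discards none, provided that the products are weighted correctly. We then choose the weights by minimizing an estimate of the variance over a convex set of approximately low-rank arrays. Because the moments are exactly centered for any weights computed on the other half of the sample, the weights may approach the ideal ones arbitrarily slowly.

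The four-flow moments are due to Jochmans (2017) for two-way models and Yang and Zhang (2023) for three-way models. Our contribution is to weight them efficiently. Resende, Lecué, Wilner and Choné (2025) obtain centered inference in multi-way models for independent Poisson counts, and note a loss of efficiency. The corrections of WZ, Czarnowske and Stammann (2025) and Higgins (2026) re-center fixed effects estimators without aiming to reduce their asymptotic variance. Kwon, Yoon and Yotov (2022) reweight PPML using an estimated parametric variance function, which we do not require.

Our bound has the form found by Chamberlain (1987, 1992). For one-way multiplicative panels, see Hahn (1997), Wooldridge (1999) and Verdier (2018). Robinson (1987) and Newey (1990) attain such bounds when the variance depends on *observed* variables. Here it also depends on unobserved characteristics of both countries. To our knowledge, no efficient estimator was previously available for the three-way model. We borrow sample splitting from Bickel (1982) and Schick (1986), direct variance minimization from Rubin and van der Laan (2008), the factorization norm from Srebro and Shraibman (2005), and low-rank approximation of latent-variable arrays from Chatterjee (2015).

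Section 2 describes the model and the efficiency problem. Section 3 gives the results, Section 4 illustrates the gains, and Section 5 concludes. The Appendix contains the proofs.

## 2 Gravity Models and Efficiency

### 2.1 The Three-way Model

For countries $i\neq j$ in $\{1,\dots,N\}$ and periods $t=1,\dots,T$, with $T\ge2$, trade flows $y_{ijt}\ge0$ satisfy

$$
\mathbb E\,y_{ijt}=\lambda_{ijt}:=\exp(x_{ijt}'\beta^0+\alpha_{it}+\gamma_{jt}+\eta_{ij}),\qquad \beta^0\in\mathbb R^K. \tag{1}
$$

We condition on the regressors and fixed effects, and all parameters and distributions may change with $N$. Let $\omega_{ijt}=y_{ijt}/\lambda_{ijt}$. Dropping the index $t$ stacks the periods. A *dyad* is an unordered pair $\{i,j\}$, and $\Sigma_{ij}$ is the variance matrix of $(\omega_{ij}',\omega_{ji}')'$. The vector $w_{ij}$, of fixed length, lists $x_{ij}$, $x_{ji}$ and any other exogenous variables for the dyad, so that $w_{ji}$ is a rearrangement of $w_{ij}$.

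Let $\Delta$ be the $(T-1)\times T$ matrix with $(\Delta v)_t=v_t-v_{t+1}$, and put

$$
X_{ij}=\Delta x_{ij},\qquad e_{ij}=\Delta\omega_{ij}.
$$

An *instrument* is an array $k=(k_{ij})_{i\ne j}$ of $(T-1)\times K$ matrices. We write $k_{ijt}\in\mathbb R^K$ for row $t$ of $k_{ij}$, and

$$
\langle k,l\rangle=N^{-2}\sum_{i\ne j}k_{ij}'l_{ij},\qquad \|k\|^2=\operatorname{tr}\langle k,k\rangle .
$$

An array is *centered* if $\sum_jk_{ij}=0$ for every $i$ and $\sum_ik_{ij}=0$ for every $j$. The centered arrays are the orthogonal complement of the additive arrays $(a\oplus b)_{ij}=a_i+b_j$. Let $\Pi$ be the orthogonal projection onto them.

**Assumption A.** $T$ and $K$ are fixed. There are constants $C,\nu>0$ such that, for all large $N$:

- (i) the vectors $(y_{ij},y_{ji})$ are independent across dyads, and (1) holds;
- (ii) the entries of $w_{ij}$ lie in $[-1,1]$, the quantities $|\beta^0|,|\alpha_{it}|,|\gamma_{jt}|,|\eta_{ij}|$ are at most $C$, and $\mathbb E\,y_{ijt}^{2+\nu}\le C$;
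- (iii) $\Sigma_{ij}\succeq I/C$;
- (iv) $\langle\Pi X,\Pi X\rangle\succeq I/C$.

The interval in (ii) is only a choice of units, and (iv) is the usual non-collinearity condition. Compared with WZ, we need $2+\nu$ moments instead of $8+\nu$, and we allow the two directions of trade to be dependent. We add (iii), and we bound $\eta$ explicitly. Zero flows are allowed.

### 2.2 Instruments and PPML

Define an operator $S$, block-diagonal by dyad, by

$$
(Sk)_{ij}=\operatorname{Var}(e_{ij})k_{ij}+\operatorname{Cov}(e_{ij},e_{ji})k_{ji}.
$$

Its eigenvalues are bounded away from zero and infinity. For a centered instrument $k$, let

$$
J(k)=\langle k,X\rangle,\qquad \Omega(k)=\langle k,Sk\rangle,\qquad V(k)=J(k)^{-1}\,\Omega(k)\,J(k)'^{-1}.
$$

Then $V(k)$ is the variance of $N J(k)^{-1}\langle k,e\rangle$. This is the scaled error of a linear instrumental variables estimator in which differencing removes the pair effects and centering removes the other two sets of effects.

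Two instruments matter most. For a positive definite operator $\mathcal W$, let $k^{\mathcal W}=\mathcal W(X-a\oplus b)$, where $a\oplus b$ is chosen to make the result centered.

*PPML.* Let $k^P$ correspond to the pair-by-pair weights $\mathcal W_{ij}=(\Delta\Lambda_{ij}^{-1}\Delta')^{-1}$, where $\Lambda_{ij}=\operatorname{diag}(\lambda_{ij})$. The expected Hessian in WZ is

$$
\bar H_{ij}=\Lambda_{ij}-\frac{\lambda_{ij}\lambda_{ij}'}{\sum_t\lambda_{ijt}}=\Delta'\mathcal W_{ij}\Delta,
$$

and their score vector equals $\bar H_{ij}\omega_{ij}$. Hence $V(k^P)$ is the asymptotic variance in their Proposition 3, and thus that of bias-corrected PPML. With dependent directions it is the variance given in their Appendix.

*Infeasible GLS.* Let $k^\circ$ correspond to $\mathcal W=S^{-1}$, and put

$$
\mathcal I_N=J(k^\circ)=\Omega(k^\circ).
$$

Every centered $k$ satisfies $J(k)=\langle k,Sk^\circ\rangle$, so the Cauchy–Schwarz inequality gives $V(k)\succeq\mathcal I_N^{-1}$. PPML achieves equality if the directions are uncorrelated and $\operatorname{Var}(y_{ij})$ is a common multiple of $\Lambda_{ij}$.

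### 2.3 Which Weights Can Be Learned?

**Definition.** A sequence of arrays $v=(v_{ij})$ is *learnable* if, for every $\epsilon>0$, there are an integer $r$ and a continuous function $F$, neither depending on $N$, and vectors $u_1,\dots,u_N\in[-1,1]^r$, which may depend on $N$, such that

$$
\limsup_{N\to\infty}N^{-2}\sum_{i\ne j}|v_{ij}-F(w_{ij},u_i,u_j)|^2\le\epsilon .
$$

A sequence of instruments $k$ is *feasible* if it is centered, $J(k)^{-1}$ is bounded, and $(e^{-\eta_{ij}}k_{ij})$ is learnable.

The researcher does not need to know $F$, $r$ or the $u_i$. Group structures, bounded factor structures and unobserved geography are all learnable. The factor $e^{-\eta_{ij}}$ appears because $k$ multiplies $\omega=y/\lambda$, and what must be learned is the weight on $y$ itself. Lemma 1 shows that $k^P$ is always feasible, and that $k^\circ$ is feasible if $(\eta_{ij})$ and $(\Sigma_{ij})$ are learnable.

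## 3 Results for the Three-way Gravity Model

### 3.1 The Efficiency Bound

We first show that $\mathcal I_N^{-1}$ restricts all estimators, and not only those associated with an instrument.

**Proposition 1.** *Let the distributions $P_N$ satisfy Assumption A, and let $\mathcal I_N\to\mathcal I$. For each $h\in\mathbb R^K$ and all large $N$ there is a distribution $P_{N,h}$, with $P_{N,0}=P_N$, that has the same regressors, has coefficient $\beta^0+h/N$, and satisfies Assumption A with a constant not depending on $h$. For any possibly randomized estimator $\tilde\beta$, write $Z_{N,h}=N(\tilde\beta-\beta^0-h/N)$.*

*(a) Suppose $\tilde\beta$ is regular, meaning that $Z_{N,h}$ has the same limit law under $P_{N,h}$ for every $h$. Then this law is a convolution of $\mathcal N(0,\mathcal I^{-1})$ with another distribution.*

*(b) For every loss $\ell\ge0$ with closed, convex and symmetric sublevel sets,*

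$$
\sup_{H\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in H}\ \mathbb E_{N,h}\,\ell(Z_{N,h})\ \ge\ \int\ell\,d\mathcal N(0,\mathcal I^{-1}).
$$

*If the two directions of trade are independent under $P_N$, they can be kept independent under $P_{N,h}$.*

Convergence of $\mathcal I_N$ can always be arranged by passing to a subsequence.

### 3.2 An Estimator That Avoids the Fixed Effects

Given outcomes $z=(z_{ijt})$, with $z_{iit}:=0$, define for $t<T$

$$
p_{ijt}=z_{ijt}\,e^{-X_{ijt}'\beta/2},\qquad q_{ijt}=z_{ij,t+1}\,e^{X_{ijt}'\beta/2}.
$$

For a *tetrad* $\tau=(i,j,i',j')$ and an instrument $c$, let

$$
A_{\tau t}=p_{ijt}\,p_{i'j't}\,q_{ij't}\,q_{i'jt},\qquad B_{\tau t}=q_{ijt}\,q_{i'j't}\,p_{ij't}\,p_{i'jt},
$$

$$
(Dc_t)_\tau=c_{ijt}-c_{ij't}-c_{i'jt}+c_{i'j't}.
$$

The moment function, its Jacobian and its variance estimate are built from

$$
\psi_{ij}(c,z,\beta)=N^{-2}\sum_{t<T}\sum_{i',j'}(Dc_t)_\tau\,(A_{\tau t}-B_{\tau t}),
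$$

namely

$$
\Psi=\frac1{4N^2}\sum_{i\ne j}\psi_{ij},\qquad \widehat J=-\frac{\partial\Psi}{\partial\beta'},\qquad \widehat\Omega=\frac1{2N^2}\sum_{i<j}(\psi_{ij}+\psi_{ji})(\psi_{ij}+\psi_{ji})'.
$$

Only tetrads with four distinct countries contribute, and such a tetrad involves four distinct dyads. The factor $1/2$ in $\widehat\Omega$ adjusts for the half-samples introduced below.

Let $\Phi_m$ be the set of monomials of degree at most $m$ in the entries of $w$. Let $\mathcal C_m$ consist of the instruments whose entries can be written as

$$
c_{ijt,l}=\sum_{\varphi\in\Phi_m}\varphi(w_{ij})\,f_{itl\varphi}'\,g_j,\qquad \text{with }\ \sum_{t,l,\varphi}|f_{itl\varphi}|^2\le m^2\ \text{ and }\ |g_j|\le1\ \text{ for all } i,j,
$$

where the vectors $f$ and $g$ have any common dimension. Fix integers $m_N\to\infty$ with $m_N\le\log N$. The estimator is computed in four steps.

1. Assign each dyad to fold $s=1$ or $s=2$ by an independent fair coin. Let $\zeta^s_{ij}$ equal 2 if the dyad is in fold $s$ and 0 otherwise, and put $z^s_{ij}=\zeta^s_{ij}y_{ij}$.
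2. On each fold, let $\bar\beta^s$ minimize the convex function $\sum_{t,\tau}(A_{\tau t}+B_{\tau t})$, with the sum over tetrads of four distinct countries. Put $\bar\beta=(\bar\beta^1+\bar\beta^2)/2$.
3. For each $s$, use the *other* fold $s'$ to choose $\hat c^s\in\mathcal C_{m_N}$ maximizing, to within $1/N$,
$$
\operatorname{tr}\big\{2\widehat J(c,z^{s'},\bar\beta^{s'})-\widehat\Omega(c,z^{s'},\bar\beta^{s'})\big\}.
$$
4. Let $\bar\Psi,\bar J,\bar\Omega$ be the averages over $s$ of $\Psi,\widehat J,\widehat\Omega$ evaluated at $(\hat c^s,z^s,\bar\beta)$. Report
$$
\widehat\beta=\bar\beta+\bar J^{-1}\bar\Psi,\qquad \widehat V=\bar J^{-1}\bar\Omega\,\bar J'^{-1}.
$$

If a minimizer or an inverse fails to exist, set it to zero. This happens with vanishing probability.

WZ identify two effects of incidental parameters: an off-center score and a downward-biased variance estimate. At the true coefficient, neither arises here, in any sample size.

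**Proposition 2.** *Under Assumption A(i)–(ii), conditionally on the split and on the outcomes outside fold $s$,*

$$
\mathbb E\,\Psi(\hat c^s,z^s,\beta^0)=0,\qquad 2\,\mathbb E\,\widehat\Omega(\hat c^s,z^s,\beta^0)\succeq N^2\operatorname{Var}\Psi(\hat c^s,z^s,\beta^0).
$$

The first statement is in substance that of Yang and Zhang (2023). The second is an application of Efron and Stein (1981).

### 3.3 Asymptotic Distribution and Efficiency

Our main result is the following.

**Proposition 3.** *Under Assumption A, there are nonrandom matrices $V_N\succeq\mathcal I_N^{-1}$, with eigenvalues bounded away from zero and infinity, such that as $N\to\infty$:*

*(i) $N\,V_N^{-1/2}(\widehat\beta-\beta^0)\to_d\mathcal N(0,I)$ and $\widehat V-V_N\to_p0$.*

*(ii) $V_N\preceq V(k)+o(1)$ for every feasible instrument $k$. In particular, $V_N\preceq V(k^P)+o(1)$.*

*(iii) If $(\eta_{ij})$ and $(\Sigma_{ij})$ are learnable, then $V_N-\mathcal I_N^{-1}\to0$.*

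*Moreover, if $V_N$ and $\mathcal I_N$ converge, then $\widehat\beta$ is regular in the sense of Proposition 1.*

Parts (i) and (ii) place no structure on the pair effects or the variances. Part (i) holds along every sequence of designs satisfying Assumption A, so the usual confidence intervals are valid uniformly over such designs. There is no conflict with the uniqueness result of WZ. The PML estimators they rule out weight each pair using its own fitted values, whereas $\hat c^s$ does not depend on the outcomes it multiplies.

#### What if the pair effects are random?

Learnability may look restrictive, since pair effects presumably have an idiosyncratic component. But the errors may be arbitrarily persistent, so that component can be moved into the error.

To make this precise, let $U_i$ and $\xi_{ij}=\xi_{ji}$ be independent uniform variables on $[0,1]$, and suppose that

$$
(w_{ij},y_{ij})=F_0(U_i,U_j,\xi_{ij}) \tag{2}
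$$

for some measurable $F_0$. By Aldous (1981) and Hoover (1979), this is the general form of an infinite array whose law is invariant to relabeling the countries and in which disjoint sets of countries are independent.

**Proposition 4.** *Suppose that (2) holds. Suppose also that, almost surely, Assumption A holds conditionally on all $U_i$ and $w_{ij}$, with $\alpha_i$ and $\gamma_i$ measurable functions of $U_i$. Then $(\eta_{ij})$ and $(\Sigma_{ij})$ are almost surely learnable, so $\widehat\beta$ attains the bound.*

If the economic model has a pair effect $\eta^*_{ij}$ that also depends on $\xi_{ij}$, iterated expectations give (1) with

$$
e^{\eta_{ij}}=\mathbb E[e^{\eta_{ij}^*}\mid w_{ij},U_i,U_j].
$$

Only this average needs to be bounded away from zero, so some pairs may never trade. No continuity of $F_0$ is needed, and the bound applies even to estimators that observe the $U_i$.

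#### Other practicalities

The $\psi_{ij}$ can be computed with a fixed number of $N\times N$ matrix products; see (5). The criterion in Step 3 is a concave quadratic in $c$. The set $\mathcal C_m$ is a linear image of a set of positive semidefinite Gram matrices subject to linear constraints. Step 3 is therefore a semidefinite program whose size is polynomial in $N$.

## 4 Illustrating the Gains in the Log-homoskedastic Case

Let $K=1$, $\beta^0=0$, and

$$
y_{ijt}=e^{\mu_{ij}}\,\varrho_{ij}\,\upsilon_{ijt},\qquad \mu_{ij}=\mu(U_i,U_j),
$$

with $\mu$ bounded and measurable. The following are mutually independent i.i.d. families, independent of the $U_i$:

- the regressors $x_{ijt}\in[-1,1]$, with mean zero and variance $\sigma_x^2>0$;
- the idiosyncratic pair effects $\varrho_{ij}$, bounded away from zero and infinity, with mean one and variance $\sigma_\varrho^2$;
- the shocks $\upsilon_{ijt}\ge0$, with mean one, variance $\sigma^2>0$ and nine moments.

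Conditionally on $x$ and $U$, we have $\operatorname{Var}(e_{ij})=\sigma^2(1+\sigma_\varrho^2)\Delta\Delta'$, and the PPML weights are $e^{\mu_{ij}}(\Delta\Delta')^{-1}$. For both $k^P$ and $k^\circ$, the array $a\oplus b$ is a projection of independent mean-zero noise on a space of dimension $O(N)$. Its expected squared norm is thus $O(1/N)$, and it can be ignored. Writing $V_0=\sigma^2/\{(T-1)\sigma_x^2\}$, we obtain

$$
\mathcal I_N^{-1}\to_pV_0\,(1+\sigma_\varrho^2),\qquad V(k^P)\to_pV_0\,(1+\sigma_\varrho^2)\,\frac{\mathbb E\,e^{2\mu_{12}}}{(\mathbb E\,e^{\mu_{12}})^2}.
$$

Our estimator attains the first limit. The last ratio is therefore the avoidable loss from using PPML, and it is unbounded over choices of $\mu$. If $\mu_{12}$ is a normal variable with variance $v$, truncated far in its tails, the ratio is close to $e^{v}$.

**Remark 1.** The factor $1+\sigma_\varrho^2$ is the price of robustness. If we also condition on $\varrho$, Assumption A still holds and the bound falls to $V_0$. Suppose that $\sigma_\varrho^2>0$ and that an estimator had limit law $\mathcal N(0,V_0)$ for almost every $(x,U,\varrho)$. By dominated convergence it would have the same limit given only $(x,U)$. By Proposition 1(a), it could not be regular there. Hence the learnability condition in Proposition 3(iii) cannot simply be dropped, for our estimator or for any other regular one. See Bickel and Klaassen (1986) for related comparisons of fixed and random nuisance parameters.

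## 5 Conclusion

PPML is the only generally consistent PML estimator of the three-way model, but it is not the best robust estimator. Under Assumption A, suitably weighted four-flow moments give centered inference with an asymptotic variance no larger than that of PPML. When pair effects and variances are learnable, no regular estimator does better.

Apart from Proposition 2, these results are asymptotic. We have not studied finite-sample performance or a data-driven choice of $m_N$. Our assumptions also exclude growing $T$, exporter or importer components in the errors, and infinite variances (on heavy tails, see Egger, Ji and Wang, 2026).

## References

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis* 11.

Bickel, P. (1982). On adaptive estimation. *Annals of Statistics* 10.

Bickel, P. and C. Klaassen (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Advances in Applied Mathematics* 7.

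Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics* 43.

Czarnowske, D. and A. Stammann (2025). (Debiased) inference for fixed effects estimators with three-dimensional panel and network data. arXiv:2512.18678.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Egger, P., T. Ji and Y. Wang (2026). The log of gravity under heavy tails. arXiv:2609.18750.

Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. *Econometric Theory* 13.

Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.

Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

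Jochmans, K. (2017). Two-way models for gravity. *Review of Economics and Statistics* 99.

Kwon, O., J. Yoon and Y. Yotov (2022). A generalized Poisson-pseudo maximum likelihood estimator. CESifo Working Paper 10145.

Newey, W. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58.

Resende, L., G. Lecué, L. Wilner and P. Choné (2025). Statistical inference in large multi-way networks. arXiv:2512.02203.

Robinson, P. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55.

Rubin, D. and M. van der Laan (2008). Empirical efficiency maximization. *International Journal of Biostatistics* 4.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14.

Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. *Proceedings of COLT*.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

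Verdier, V. (2018). Local semi-parametric efficiency of the Poisson fixed effects estimator. *Journal of Econometric Methods* 7.

Weidner, M. and T. Zylkin (2021). Bias and consistency in three-way gravity models. *Journal of International Economics* 132, 103513.

Wooldridge, J. (1999). Distribution-free estimation of some nonlinear panel data models. *Journal of Econometrics* 90.

Yang, Y. and H. Zhang (2023). Three-way gravity models with multiplicative unobserved effects. *Econometrics Journal* 26.

## A Appendix

We first collect notation and then prove Proposition 3, apart from its last sentence. That sentence is proved together with Proposition 1. The proofs of Propositions 2 and 4 come last.

### A.1 Additional Notation and Definitions

Throughout, $N$ is large and $C$ is a generic constant. The symbol $\ell_N$ denotes a generic constant times a power of $\log N$. A quantity is *small* if it is $O_p(N^{-\kappa})$ for some $\kappa>0$. A small quantity multiplied by $\ell_N$ is still small.

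Scalar arrays are treated as $N\times N$ matrices with zero diagonal. Matrix operations on instruments are applied separately to each period and each of the $K$ columns. We write $\circ$ for the entrywise product, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms.

For any $N\times N$ matrix $M$, the factorization norm is

$$
\|M\|_\otimes=\min\Big\{\max_i|f_i|\,\max_j|g_j|:\ M_{ij}=f_i'g_j\ \text{for all } i,j\Big\}.
$$

It dominates $\|M\|_\infty$, is invariant to transposition, and satisfies

$$
\|M\circ\tilde M\|_\otimes\le\|M\|_\otimes\|\tilde M\|_\otimes,\qquad
\|M\circ Z\|_{\rm op}\le\|M\|_\otimes\|Z\|_{\rm op},\qquad
\|M_1M_2'M_3\|_\otimes\le N^2\prod_{r=1}^3\|M_r\|_\infty. \tag{3}
$$

The first inequality follows by taking tensor products of the factors. For the second, let $f^r$ and $g^r$ collect the $r$th coordinates of the factors. Then $u'(M\circ Z)v=\sum_r(u\circ f^r)'Z(v\circ g^r)$, and Cauchy–Schwarz applies. For the third, the product is a sum of $N^2$ bounded rank-one matrices. The second inequality also gives $|\sum_{ij}M_{ij}Z_{ij}|\le N\|M\|_\otimes\|Z\|_{\rm op}$.

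Each scalar component of $c\in\mathcal C_m$ has the form

$$
\sum_{\varphi\in\Phi_m}\varphi(w_{ij})M^\varphi_{ij}, \tag{4}
$$

with $\|M^\varphi\|_\otimes\le m$. Conversely, suppose the components of a sequence of instruments have the form (4), with $m$ and all $\|M^\varphi\|_\otimes$ bounded in $N$. Stacking the factors shows that the sequence lies in $\mathcal C_{m'}$ for a fixed $m'$. We call such sequences *simple*. The array $X$ is simple. By the Weierstrass theorem, a learnable instrument is, for large $N$, within any given distance of a simple one.

The set $\mathcal C_m$ is convex, as is seen by stacking two sets of factors scaled by the square roots of the mixing weights. It is compact, because the factors can be taken in $\mathbb R^N$. If $c\in\mathcal C_{m'}$ with $m'\le m$, and $M$ is a $K\times K$ matrix with $\|M\|_{\rm op}\le1$, then $(m/m')\,cM\in\mathcal C_m$. For $m=m_N$, both $|\Phi_m|$ and the entries of $c\in\mathcal C_m$ are at most $\ell_N$.

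Finally, consider finitely many learnable arrays that take values in fixed compact convex sets. Any Lipschitz function of them is learnable: stack the vectors $u_i$, and project each approximating function onto the relevant set. Bounded quantities such as $\alpha_i$, $\gamma_i$ and $\beta^0$ can always be included in $u_i$ after rescaling.

**Lemma 1.** *Let $\mathcal W$ be symmetric and block-diagonal by dyad, with eigenvalues in $[1/C,C]$. Then the $a_i,b_j$ defining $k^{\mathcal W}$ can be chosen uniformly bounded, and $J(k^{\mathcal W})\succeq I/C$. The instrument $k^P$ is feasible. So is $k^\circ$ if $(\eta_{ij})$ and $(\Sigma_{ij})$ are learnable.*

*Proof.* The array $a\oplus b$ is the $\mathcal W$-weighted least squares projection of $X$ on the additive arrays. Hence $\|a\oplus b\|\le C$ and

$$
J(k^{\mathcal W})=\langle X-a\oplus b,\mathcal W(X-a\oplus b)\rangle\succeq\langle\Pi X,\Pi X\rangle/C.
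$$

Normalize $\sum_jb_j=0$. Then $\sum_{i\ne j}|a_i+b_j|^2\ge(N-2)\sum_i(|a_i|^2+|b_i|^2)$, so the averages of $|a_i|$ and $|b_i|$ are bounded. Let $\mathcal W_{(ij)}$ be the block for dyad $\{i,j\}$, with direction $ij$ first. The centering conditions for country $i$ read

$$
\binom{a_i}{b_i}=\Big(\sum_{j\ne i}\mathcal W_{(ij)}\Big)^{-1}\sum_{j\neq i}\mathcal W_{(ij)}\binom{X_{ij}-b_j}{X_{ji}-a_j},
$$

which gives the uniform bound. We may therefore include $a_i$ and $b_i$ in $u_i$.

For PPML, $e^{-\eta_{ij}}\mathcal W_{ij}$ is a smooth function of $(x_{ij},\alpha_i,\gamma_j,\beta^0)$. For GLS, $e^{-\eta_{ij}}\mathcal W_{(ij)}$ is a smooth function of $(\eta_{ij},\Sigma_{ij})$ on a compact convex set. Both feasibility claims follow. ∎

### A.2 Proof of Proposition 3

#### Differencing loses no information

For $N\times N$ matrices $c,p,q$, define

$$
\mathcal T_c(p,q)=N^{-2}\big\{c\circ(qp'q)-(c\circ q)p'q-qp'(c\circ q)+q(c\circ p)'q\big\}.
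$$

Its $(i,j)$ entry is $N^{-2}\sum_{i',j'}(Dc)_\tau\,p_{i'j'}q_{ij'}q_{i'j}$. Put

$$
P_t=p_t\circ\mathcal T_{c_t}(p_t,q_t),\qquad Q_t=q_t\circ\mathcal T_{c_t}(q_t,p_t).
$$

Swapping $i$ with $i'$, or $j$ with $j'$, changes the sign of $Dc$ and exchanges $A$ with $B$. Also, $\partial A/\partial\beta=-(DX)A/2$ and $\partial B/\partial\beta=(DX)B/2$. Therefore

$$
\psi_{ij}=\sum_t(P_{ijt}-Q_{ijt}),\qquad \widehat J=\frac1{2N^2}\sum_{i\ne j}\sum_t(P_{ijt}+Q_{ijt})X_{ijt}'. \tag{5}
$$

Let $G_{ijt}=(\lambda_{ijt}\lambda_{ij,t+1})^{1/2}$, with $G_{iit}=0$, and let $\Gamma_{\tau t}=G_{ijt}G_{i'j't}G_{ij't}G_{i'jt}$. At $\beta^0$ and $z=z^s$,

$$
p_{ijt}=\bar p_{ijt}\,\zeta^s_{ij}\,\omega_{ijt},\qquad q_{ijt}=\bar q_{ijt}\,\zeta^s_{ij}\,\omega_{ij,t+1},
$$

where $\bar p_{ijt}$ and $\bar q_{ijt}$ equal $G_{ijt}\exp\{\pm(\Delta\alpha_i+\Delta\gamma_j)_t/2\}$. The exponential factors cancel in $A$ and in $B$. Writing $\Gamma^s_{\tau t}$ for $\Gamma_{\tau t}$ with $G$ replaced by $\zeta^s\circ G$, we get

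$$
A_{\tau t}=\Gamma^s_{\tau t}\,\omega_{ijt}\,\omega_{i'j't}\,\omega_{ij',t+1}\,\omega_{i'j,t+1},\qquad
B_{\tau t}=\Gamma^s_{\tau t}\,\omega_{ij,t+1}\,\omega_{i'j',t+1}\,\omega_{ij't}\,\omega_{i'jt}. \tag{6}
$$

Define the operator $L$ by

$$
(Lc)_{ijt}=N^{-2}\sum_{i',j'}\Gamma_{\tau t}(Dc_t)_\tau ,
$$

and define $L^s$ in the same way from $\Gamma^s$. Then

$$
(Lc)_t=G_t\circ\mathcal T_{c_t}(G_t,G_t)=\bar p_t\circ\mathcal T_{c_t}(\bar p_t,\bar q_t)=\bar q_t\circ\mathcal T_{c_t}(\bar q_t,\bar p_t). \tag{7}
$$

Write $k/G$ for the array with rows $k_{ijt}/G_{ijt}$. By (3) and (7), $Lc/G$ is simple whenever $c$ is. For $c\in\mathcal C_{m_N}$, the components of $Lc/G$ have the form (4) with $\|M^\varphi\|_\otimes\le\ell_N$.

As we will see, weights $c$ on the tetrads act as the instrument $Lc$. The next lemma shows that every feasible instrument can be approximated in this way.

**Lemma 2.** *(a) $L$ is symmetric, $Lc$ is centered, and $\|\Pi c\|^2/C\le\operatorname{tr}\langle c,Lc\rangle\le C\|\Pi c\|^2$.*

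*(b) If $k$ is feasible and $\epsilon>0$, there is a simple sequence $c$ with $\|Lc-k\|\le\epsilon$ for all large $N$.*

*Proof.* (a) The swaps above show that $Lc$ is centered and that

$$
\langle c,L\tilde c\rangle=\frac1{4N^4}\sum_{t,\tau}\Gamma_{\tau t}(Dc_t)_\tau(D\tilde c_t)_\tau'. \tag{8}
$$

So $L$ is symmetric, and it annihilates additive arrays. For a centered scalar array $c$, expanding the square gives $\sum_\tau(Dc)_\tau^2=4N^2\|c\|_F^2$. For given $i\ne j$, at most $3N$ choices of $(i',j')$ produce a tetrad containing a diagonal entry. Such tetrads therefore contribute at most $48N\|c\|_F^2$ to the sum. On all other tetrads, $\Gamma_{\tau t}\in[1/C,C]$. This proves (a).

(b) The ratio $e^{\eta_{ij}}/G_{ijt}$ is a smooth function of $(x_{ij},\alpha_i,\gamma_j,\beta^0)$, so $v=k/G$ is learnable. For a step size $\vartheta>0$, define

$$
c_0=0,\qquad c_{r+1}=c_r+\vartheta\,(v-Lc_r/G).
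$$

The residual $\rho_r=k-Lc_r$ is centered, and $\rho_{r+1}=\rho_r-\vartheta L(\rho_r/G)$. Let $L^+$ be the inverse of $L$ on centered arrays, and put $n_r=\operatorname{tr}\langle\rho_r,L^+\rho_r\rangle$. By (a), $n_r$ is within constant factors of $\|\rho_r\|^2$. Furthermore,

$$
n_{r+1}=n_r-2\vartheta\operatorname{tr}\langle\rho_r,\rho_r/G\rangle+\vartheta^2\operatorname{tr}\langle\rho_r/G,L(\rho_r/G)\rangle\le(1-\vartheta/C)\,n_r
$$

for a sufficiently small fixed $\vartheta$. Hence $\|\rho_r\|\le\epsilon/2$ for some $r$ that does not depend on $N$.

For this $r$, the recursion defines a linear map $v\mapsto c_r$. Its norm is bounded in $N$, and it sends simple sequences to simple sequences. Replacing $v$ by a sufficiently close simple sequence proves (b). ∎

#### Uniform approximation of the criterion

**Lemma 3.** *Let $Z$ have zero diagonal and mean-zero entries, with $(Z_{ij},Z_{ji})$ independent across dyads and $\mathbb E|Z_{ij}|^r\le C$ for some $r>1$. Then, for some $\kappa>0$,*

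$$
\mathbb E\sup_{\|M\|_\otimes\le1}\Big|N^{-2}\sum_{ij}M_{ij}Z_{ij}\Big|\le CN^{-\kappa}.
$$

*If $r>2$, then also $\mathbb E\|Z\|_{\rm op}\le CN^{1-\kappa}$.*

*Proof.* By treating the two triangles of $Z$ separately, we may assume that the entries are independent. Write $Z=Z^{(1)}+Z^{(2)}$, where $Z^{(1)}_{ij}$ is $Z_{ij}1\{|Z_{ij}|\le R\}$ minus its mean.

In the expansion of $\mathbb E\operatorname{tr}\{(Z^{(1)}Z^{(1)\prime})^2\}$, only terms with a repeated row or column survive. So this expectation is at most $CR^4N^3$, and $\mathbb E\|Z^{(1)}\|_{\rm op}\le CRN^{3/4}$. Also $\mathbb E|Z^{(2)}_{ij}|\le CR^{1-r}$, and if $r>2$ then $\mathbb E\|Z^{(2)}\|_F^2\le CN^2R^{2-r}$. Take $R=N^{1/8}$ and use (3). ∎

**Lemma 4.** *Let $\beta_N$ be random with $\beta_N-\beta^0=O_p(1/N)$. For each $s$, the following are small, uniformly over $c\in\mathcal C_{m_N}$:*

$$
\widehat J(c,z^s,\beta_N)-J(Lc),\qquad \widehat\Omega(c,z^s,\beta_N)-\Omega(Lc),\qquad \|L^sc-\zeta^s\circ Lc\|.
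$$

*Moreover, the second derivatives of $\Psi(c,z^s,\beta)$ in $\beta$ are $O_p(\ell_N)$, uniformly over these $c$ and over $|\beta-\beta^0|\le1$.*

*Proof.* In Steps 1–3 we work at $\beta^0$, and expectations include the random split. We drop the indices $t$ and $s$ where possible.

*Step 1.* Apply Lemma 3 to $\varphi(w)\circ(p-\bar p)$ for each $\varphi\in\Phi_{m_N}$, and use (3) and (4). This shows that $N^{-1}\|p-\bar p\|_{\rm op}$ and $N^{-1}\sup_c\|c\circ(p-\bar p)\|_{\rm op}$ are small. The same holds for $q$. The Frobenius norms of $p,q,c\circ p,c\circ q$ and of their means are uniformly $O_p(\ell_NN)$.

The Frobenius norm of a product of three matrices is at most the spectral norm of any one of them times the Frobenius norms of the other two. Replacing the factors by their means one at a time therefore gives

$$
\delta_N:=\sup_c\|\mathcal T_c(p,q)-\mathcal T_c(\bar p,\bar q)\|=O_p(N^{-\kappa})
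$$

for some $\kappa>0$.

*Step 2.* For $i\ne j$, let

$$
H_{ij}=N^{-2}\sum_{i'\ne i,\ j'\ne j}p_{i'j'}q_{ij'}q_{i'j}.
$$

Each nonzero term involves three distinct dyads, none of them $\{i,j\}$. So $H_{ij}$ is independent of $p_{ij}$, and $\mathbb EH_{ij}^2\le C$. Since $Dc$ vanishes when $i'=i$ or $j'=j$, we have $|\mathcal T_c(p,q)_{ij}|\le\ell_NH_{ij}$. Hence, for any $R$,

$$
\sup_c\big\|p\circ\{\mathcal T_c(p,q)-\mathcal T_c(\bar p,\bar q)\}\big\|^2\le R^2\delta_N^2+\ell_NN^{-2}\sum_{i\neq j}p_{ij}^21\{p_{ij}>R\}(1+H_{ij})^2 .
$$

The last term has expectation at most $\ell_NR^{-\nu}$. Take $R=N^{\kappa/2}$, and argue in the same way with $p$ and $q$ exchanged. By (7),

$$
\|P_t-\zeta\circ\omega_t\circ(Lc)_t\|\quad\text{and}\quad\|Q_t-\zeta\circ\omega_{t+1}\circ(Lc)_t\|\quad\text{are uniformly small.} \tag{9}
$$

Steps 1 and 2 also apply when $y$ is replaced by $\lambda$. In that case $\omega\equiv1$ and $P=L^sc$, which proves the third claim.

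*Step 3.* Put $k=Lc$. By (5), (9) and Cauchy–Schwarz, $\widehat J$ and $\widehat\Omega$ differ by uniformly small amounts from

$$
\frac1{2N^2}\sum_{i\ne j}\sum_t\zeta_{ij}(\omega_{ijt}+\omega_{ij,t+1})k_{ijt}X_{ijt}'
$$

and

$$
\frac1{2N^2}\sum_{i\ne j}\zeta_{ij}^2\,k_{ij}'e_{ij}\,(e_{ij}'k_{ij}+e_{ji}'k_{ji}),
$$

respectively. Since $\mathbb E\zeta_{ij}=1$ and $\mathbb E\zeta_{ij}^2=2$, these expressions have means $J(k)$ and $\Omega(k)$.

Now insert the representation (4) of $k/G$. Each entry of either expression becomes a sum of at most $\ell_N$ terms $N^{-2}\sum M_{ij}Y_{ij}$. Here $\|M\|_\otimes\le\ell_N$ by (3). The matrix $Y$ does not depend on $c$, is independent across dyads, and has bounded moments of order $1+\nu/2$. Lemma 3, applied to $Y-\mathbb EY$, proves the first two claims at $\beta^0$.

*Step 4.* Moving from $\beta^0$ to $\beta$ multiplies $A_{\tau t}$ and $B_{\tau t}$ by $\exp\{\mp(DX_t)_\tau'(\beta-\beta^0)/2\}$. For $|\beta-\beta^0|\le1$, this changes $P_{ijt}$ by at most $\ell_N|\beta-\beta^0|\,p_{ij}H_{ij}$, and $\|p\circ H\|=O_p(1)$. The same envelope, without the factor $|\beta-\beta^0|$, bounds the first two derivatives of $P_{ijt}$. The argument for $Q$ is identical, and (5) completes the proof. ∎

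#### Linearization and the preliminary estimator

Let $\mathcal F_s$ be generated by the split and the outcomes outside fold $s$.

**Lemma 5.** *(a) If $c$ is $\mathcal F_s$-measurable with entries at most $\ell_N$, then*

$$
\Psi(c,z^s,\beta^0)=\langle L^sc,e\rangle+O_p(\ell_NN^{-3/2}).
$$

*(b) $\bar\beta^s-\beta^0=O_p(1/N)$.*

*Proof.* (a) Expand (6) in the variables $\omega-1$. The constant terms cancel in $A-B$, and the linear terms sum to $\Gamma^s_{\tau t}(De_t)_\tau$. By the analogue of (8) for $L^s$, they contribute $\langle L^sc,e\rangle$ to $\Psi$.

Each remaining term is a product of at least two mean-zero variables from distinct dyads of fold $s$. Given $\mathcal F_s$, the remainders of two tetrads have bounded variances. They are uncorrelated unless the tetrads share two dyads, and hence three countries. There are $O(N^5)$ such pairs of tetrads. The conditional second moment of the total remainder is thus at most $\ell_NN^{-8}N^5$.

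(b) The function minimized in Step 2 of the estimator, divided by $2N^4$, has gradient $-\Psi(X,z^s,\beta)$ and Hessian $\widehat J(X,z^s,\beta)$. By (a) and the boundedness of $L^sX$, the gradient at $\beta^0$ is $O_p(1/N)$. By Lemma 4, the Hessian at $\beta^0$ is $\langle LX,X\rangle+o_p(1)$. By Lemma 2(a) and Assumption A(iv), $\langle LX,X\rangle\succeq I/C$.

The Hessian is a sum of positive semidefinite terms, each of which changes by a bounded factor on $|\beta-\beta^0|\le1$. With probability tending to one, the function is therefore strongly convex on this ball, with a fixed modulus. The claim follows by convexity. ∎

#### The limiting instrument

The set $\mathcal K=L\,\mathcal C_{m_N}$ is compact and convex, and it consists of centered arrays. Put $\|k\|_S^2=\operatorname{tr}\langle k,Sk\rangle$. For centered $k$,

$$
\mathcal Q(k):=\operatorname{tr}\{2J(k)-\Omega(k)\}=\|k^\circ\|_S^2-\|k-k^\circ\|_S^2 .
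$$

The maximizer $k^*$ of $\mathcal Q$ over $\mathcal K$ is thus the projection of $k^\circ$ on $\mathcal K$ in this norm. It is nonrandom and its entries are at most $\ell_N$. Since $0\in\mathcal K$, we have $\|k^*\|_S\le\|k^\circ\|_S\le C$. The projection satisfies

$$
\operatorname{tr}\langle k-k^*,S(k^\circ-k^*)\rangle\le0\qquad\text{for all }k\in\mathcal K. \tag{10}
$$

Write $J^*=J(k^*)$ and $\Omega^*=\Omega(k^*)$, and let

$$
\Xi=J^*-\Omega^*=\langle k^*,S(k^\circ-k^*)\rangle .
$$

We draw three consequences from (10).

*First*, $\mathcal Q(k^*)-\mathcal Q(k)\ge\|k-k^*\|_S^2$ on $\mathcal K$. By Lemmas 4 and 5(b), the criterion in Step 3 of the estimator differs from $\mathcal Q(Lc)$ by a uniformly small amount. Therefore

$$
\|L\hat c^s-k^*\|\ \text{ is small.} \tag{11}
$$

*Second*, take $k=k^*M$ in (10), with $\|M\|_{\rm op}\le1$. This gives $\operatorname{tr}(M'\Xi)\le\operatorname{tr}\Xi$ for all such $M$. So the sum of the singular values of $\Xi$ is at most its trace. This forces $\Xi$ to be symmetric and positive semidefinite.

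*Third*, let $c\in\mathcal C_m$ with $m$ fixed, and take $k=(m_N/m)(Lc)M$ in (10). We obtain

$$
\operatorname{tr}\big\{M'\langle Lc,S(k^\circ-k^*)\rangle\big\}\le(m/m_N)\operatorname{tr}\Xi\le Cm/m_N
$$

whenever $\|M\|_{\rm op}\le1$. Hence $\langle Lc,S(k^\circ-k^*)\rangle\to0$ for every simple sequence $c$. By Lemma 2(b), the same is true with any feasible $k$ in place of $Lc$. That is,

$$
J(k)=\langle k,Sk^*\rangle+o(1)\qquad\text{for every feasible }k. \tag{12}
$$

#### Parts (ii) and (iii)

Let $k$ be feasible. Then $\|k\|$ and $J(k)^{-1}$ are bounded. Since $|\theta'J(k)|\le\|k\theta\|\,\|X\|$ for every $\theta\in\mathbb R^K$, the eigenvalues of $\Omega(k)$ and $V(k)$ are bounded away from zero and infinity. By (12) and the matrix Cauchy–Schwarz inequality,

$$
V(k)^{-1}=\langle k^*,Sk\rangle\,\Omega(k)^{-1}\langle k,Sk^*\rangle+o(1)\preceq\Omega^*+o(1).
$$

Taking $k=k^P$, which is feasible by Lemma 1, gives $J^*\succeq\Omega^*\succeq I/C$.

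Define $V_N=V(k^*)$. Its eigenvalues are bounded away from zero and infinity, and $V_N\succeq\mathcal I_N^{-1}$ by Section 2.2. Since $\Xi$ is symmetric and positive semidefinite,

$$
V_N^{-1}=\Omega^*+2\Xi+\Xi\,\Omega^{*-1}\Xi\ \succeq\ \Omega^*\ \succeq\ V(k)^{-1}-o(1).
$$

Inverting proves (ii). Under the conditions of (iii), Lemma 1 allows us to take $k=k^\circ$, which proves (iii).

#### Part (i)

By Lemma 4 and (11), $\|L^s\hat c^s-\zeta^s\circ k^*\|$ is small. This array is $\mathcal F_s$-measurable and vanishes outside fold $s$. Given $\mathcal F_s$, the vector $N\langle L^s\hat c^s-\zeta^s\circ k^*,e\rangle$ therefore has mean zero and a small variance. Since $\zeta^1_{ij}+\zeta^2_{ij}=2$, Lemma 5(a) gives

$$
\frac12\sum_s\Psi(\hat c^s,z^s,\beta^0)=\langle k^*,e\rangle+o_p(1/N).
$$

Lemma 4 holds uniformly in $c$. Together with (11), it gives $\bar J=J^*+o_p(1)$ and $\bar\Omega=\Omega^*+o_p(1)$. Hence $\widehat V-V_N\to_p0$.

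A Taylor expansion, using Lemma 5(b) and the bound on second derivatives in Lemma 4, yields

$$
\bar\Psi=\frac12\sum_s\Psi(\hat c^s,z^s,\beta^0)-\bar J(\bar\beta-\beta^0)+O_p(\ell_NN^{-2}).
$$

It follows that

$$
N(\widehat\beta-\beta^0)=J^{*-1}N\langle k^*,e\rangle+o_p(1). \tag{13}
$$

The leading term has variance $V_N$. It is a sum of independent mean-zero dyad contributions, whose absolute moments of order $2+\nu$ sum to at most $\ell_NN^{-\nu}$. Lyapunov's theorem proves (i). ∎

### A.3 Proof of Proposition 1

We use the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). They give (a) and (b) for the parameter $\beta^0+h/N$ provided that, for every $h$, under $P_N$,

$$
\log\frac{dP_{N,h}}{dP_N}=h'Z_N-\tfrac12h'\mathcal Ih+o_p(1),\qquad Z_N\to_d\mathcal N(0,\mathcal I), \tag{14}
$$

with $\mathcal I$ nonsingular. Independent randomization does not change the likelihood ratio. By Lemma 1, $\mathcal I$ is nonsingular and $k^\circ$ is bounded. It remains to construct $P_{N,h}$.

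*The direction of the perturbation.* For a dyad $\delta$, stack its two directions to form $\omega_\delta$, $k^\circ_\delta$ and $\Sigma_\delta$. Put $\Delta_2=I_2\otimes\Delta$, and define the bounded $2T\times K$ matrix

$$
v_\delta=\Sigma_\delta\Delta_2'k^\circ_\delta .
$$

Then $\Delta_2v_\delta=(Sk^\circ)_\delta$, so $\Delta(x_{ij}-v_{ij})=a_i+b_j$. Cumulating over time shows that $x_{ijt}-v_{ijt}$ is a sum of bounded terms indexed by $(i,t)$, $(j,t)$ and $(i,j)$. Consequently, the means

$$
\lambda_{ijt}\exp(v_{ijt}'h/N)
$$

have the form (1), with coefficient $\beta^0+h/N$ and with fixed effects changed by $O(1/N)$.

*The perturbed distribution.* Let $\iota$ be a vector of ones, and let $\tilde\omega_\delta$ be $\omega_\delta1\{|\omega_\delta|\le\sqrt N\}$ minus its mean. By Assumption A(ii), $\mathbb E|\tilde\omega_\delta-(\omega_\delta-\iota)|^2\to0$ uniformly in $\delta$. Thus $\tilde\Sigma_\delta:=\mathbb E[\omega_\delta\tilde\omega_\delta']=\Sigma_\delta+o(1)$ uniformly. With the exponential taken entrywise, set

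$$
\theta_\delta=\tilde\Sigma_\delta^{-1}\{\exp(v_\delta h/N)-\iota\},\qquad \frac{dP_{N,h}}{dP_N}=\prod_\delta(1+\theta_\delta'\tilde\omega_\delta).
$$

Each factor has mean one and equals $1+O(N^{-1/2})$ uniformly. So $P_{N,h}$ is a distribution with independent dyads. Under it,

$$
\mathbb E_{N,h}\,\omega_\delta=\iota+\tilde\Sigma_\delta\theta_\delta=\exp(v_\delta h/N),
$$

so the mean restriction holds exactly. For large $N$ the factors lie in $[1/2,3/2]$. The moments of $y$ therefore rise by at most a factor $3/2$, and its variance matrices fall by at most a factor $1/2$. Hence Assumption A holds.

*The likelihood ratio.* Uniformly in $\delta$, we have $N\theta_\delta=\Delta_2'k_\delta^\circ h+o(1)$. Comparing variances gives

$$
\sum_\delta\theta_\delta'\tilde\omega_\delta=h'Z_N+o_p(1),\qquad Z_N:=N\langle k^\circ,e\rangle,
$$

and $Z_N\to_d\mathcal N(0,\mathcal I)$ by Lyapunov's theorem. The sum $\sum_\delta(\theta_\delta'\tilde\omega_\delta)^2$ has mean tending to $h'\mathcal Ih$ and variance $O(1/N)$. Expanding the logarithm yields (14).

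If the directions are independent, $\Sigma_\delta$ is block-diagonal. The same construction, with one factor for each ordered pair, then preserves their independence. ∎

*Regularity of $\widehat\beta$.* Suppose that $V_N$ and $\mathcal I_N$ converge. By (13), (14) and Lyapunov's theorem, $N(\widehat\beta-\beta^0)$ and the log likelihood ratio are jointly asymptotically normal under $P_N$. Their asymptotic covariance is $J^{*-1}\langle k^*,Sk^\circ\rangle h=h$. By Le Cam's third lemma, $N(\widehat\beta-\beta^0-h/N)$ has the same limit under every $P_{N,h}$. This proves the last sentence of Proposition 3. ∎

### A.4 Proof of Proposition 2

Condition on $\mathcal F_s$, which fixes $\hat c^s$ and $\Gamma^s$. Each product in (6) contains one error from each of four independent dyads. Hence $\mathbb EA_{\tau t}=\mathbb EB_{\tau t}=\Gamma^s_{\tau t}$, and $\Psi$ has mean zero.

The summand $(Dc_t)_\tau(A_{\tau t}-B_{\tau t})$ is invariant under both swaps, and no contributing tetrad contains both directions of a dyad. The terms of $\Psi$ that involve the dyad $\{i,j\}$ therefore sum to $N^{-2}(\psi_{ij}+\psi_{ji})$.

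The Efron–Stein inequality states that, for a square-integrable function $Y$ of independent vectors, $\operatorname{Var}Y\le\sum_\delta\mathbb E(Y-Y_\delta)^2$ whenever each $Y_\delta$ does not depend on the $\delta$th vector. Apply it to $Y=\theta'\Psi$, with $Y_\delta$ the sum of the terms not involving dyad $\delta$. This gives

$$
\operatorname{Var}(\theta'\Psi)\le2N^{-2}\,\theta'(\mathbb E\widehat\Omega)\,\theta
$$

for every $\theta\in\mathbb R^K$. ∎

### A.5 Proof of Proposition 4

Given all $U_i$ and $w_{ij}$, the law of $(y_{ij},y_{ji})$ depends only on $(w_{ij},U_i,U_j)$. Hence $(\eta_{ij},\Sigma_{ij})=F(w_{ij},U_i,U_j)$ for a bounded measurable function $F$ on a compact cube. Continuous functions are dense in $L^2$ of any Borel probability measure on the cube. We can therefore choose continuous $F_r$ with

$$
\mathbb E\,|(F-F_r)(w_{12},U_1,U_2)|^2\le1/r,\qquad r=1,2,\dots
$$

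The average of $|(F-F_r)(w_{ij},U_i,U_j)|^2$ over $i\neq j$ has bounded summands, which are independent when they share no country. Its variance is thus $O(1/N)$. By the Borel–Cantelli lemma, it converges almost surely to its mean along $N=1,4,9,\dots$. Boundedness extends the convergence to all $N$.

This holds simultaneously for all $r$, so the arrays are almost surely learnable with $u_i=U_i$. Proposition 3(iii), applied conditionally, completes the proof. ∎
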